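# Extracting the Minimizer from a Scalar Extremum Seeking Loop: Geometric Rates for Analytic Objectives and Smooth Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metsch et al. extract the minimizer of a parabola from four samples of an extremum seeking loop, with an error of order $\epsilon^2$ in the dither amplitude. We ask how accurate any extraction scheme can be. We keep their scalar loop with its idealized filter and a small fixed $\epsilon$, and use nonstationary, noise-free records sampled once per period, away from the zeros of the dither. On a normalized class of strongly convex analytic objectives, $N$ periods determine the true minimizer up to $C(4/5)^N$, uniformly in $\epsilon$. For each such $\epsilon$, no scheme converges faster than geometrically on this class. We also construct strongly convex $C^\infty$ objectives with different minimizers whose samples agree forever.

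## I. Introduction

Extremum seeking (ES) steers a system towards a minimum of an unknown objective by correlating its output with a periodic dither. A standard account is [1]. A small dither amplitude $\epsilon$ makes the loop slow, and a positive amplitude generally displaces its limit from the minimizer. Regional convergence to a periodic solution is proved in [2], together with bounds on this displacement. The motion over one period is described in [3] as a descent step for an averaged objective. The displacement is removed in [4] by redesigning the loop with a decaying dither and a growing demodulation gain.

Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger [5] leave the loop unchanged and post-process samples taken one period apart. For a parabola, their Richardson-type formula returns the minimizer up to $\mathcal O(\epsilon^2)$. Restrictions on accelerating general sequences are known [6], [7], but they concern the limit of the sequence. For ES, the limit and the minimizer are different quantities.

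We study what the samples reveal about the minimizer. Under the assumptions listed in the abstract and made precise in Section II, we prove three results.

1. Analytic objectives have no error floor. The error after $N$ periods is at most $C(4/5)^N$, with $C$ independent of $\epsilon$ (Corollary III.3).
2. Every scheme has worst-case error at least $\gamma^N/2$, even near a parabola. Here $\gamma>0$ may depend on $\epsilon$, the reference objective and the initial state (Proposition III.5). The limit of the samples can be found much faster, with error $e^{-c\epsilon N^2+\mathcal O(N)}$.
3. For $C^\infty$ objectives, even the infinite record does not determine the minimizer (Proposition III.7).

The first result rests on a uniqueness theorem: the period map of the loop determines the analytic objective. The corresponding statement for the averaged loop is false. To our knowledge, this inverse problem has not been treated before. Our continuation argument is modelled on results for constant-coefficient and convolution equations [8], [9], and its proof uses rescaling in the manner of Zalcman [10].

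Section II fixes the setting and gives an introductory example. Section III contains the results, and Section IV discusses their scope. The technical lemmata are proved in the Appendix.

## II. Preliminaries

### A. Problem formulation

We scale the dither frequency to one. As in Equation (7) of [5], the high-pass filter is idealized as subtracting the minimum value of the objective. Let $f$ denote the objective after this subtraction. The loop is $\dot x=-f(x+\epsilon\sin t)\sin t$, so the plant input $u=x+\epsilon\sin t$ satisfies

$$\dot u=\epsilon\cos t-f(u)\sin t.\tag{1}$$

Fix a phase $\tau$ with $\sin\tau\ne0$, and put $I:=[\tau,\tau+2\pi]$ and $u_n:=u(\tau+2\pi n)$. These samples differ from those of $x$ by a known constant. An *extraction scheme* is any function of $u_0,\dots,u_N$ and the known parameters. A record is *nonstationary* if $u_1\ne u_0$.

Write $D_s:=\{z\in\mathbb C:|z|<s\}$, and let $\|\cdot\|_s$ be the supremum norm on $D_s$. Fix $0<\mu<1/100$. The class $\mathcal A$ consists of the holomorphic functions $f$ on $D_4$ that are real on the real axis and satisfy

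$$\|f\|_4\le\tfrac18,\qquad \inf_{(-4,4)}f''\ge\mu,\qquad f(L_f)=f'(L_f)=0\ \text{ for a real } |L_f|\le\tfrac12.\tag{2}$$

This class is compact under locally uniform convergence. We call $f$ *interior* if the three inequalities in (2) are strict. Examples are the parabolas $b(x-L)^2$ with $\mu/2<b<1/162$ and $|L|<1/2$.

Any objective that is analytic near a nondegenerate minimum takes the form (2), for some $\mu$, after an affine change of $u$. The assumption $u_0\in[-1,1]$ then restricts the start to a neighbourhood that does not shrink with $\epsilon$.

Unless stated otherwise, the positive constants $c,C,\epsilon_0$ depend only on $\mu$ and $\tau$.

### B. What averaging misses

The averaged loop is

$$\dot x=-\frac1{2\pi}\int_0^{2\pi}f(x+\epsilon\sin t)\sin t\,dt.$$

Let $j$ be a positive zero of the Bessel function $J_1$, and put $h(x):=\sin(j(x-L_f)/\epsilon)$. Then

$$\frac1{2\pi}\int_0^{2\pi}h(x+\epsilon\sin t)\sin t\,dt=J_1(j)\cos\big(j(x-L_f)/\epsilon\big)=0.$$

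Cancellations of this kind are classical, and a recent use in ES is [11].

Add a small multiple of $h$ to an interior $f$ and reset the minimum value to zero. The result lies in $\mathcal A$ and has the same averaged loop. Its minimizer is different, because $h'(L_f)\neq0$. Identifiability must therefore come from the terms that averaging discards.

### C. The period map

We allow complex $|\epsilon|\le1/32$. Solutions of (1) then move by less than $1$ in one period. For $x\in D_2$, let $\varphi_t(x)$ be the solution with $\varphi_\tau(x)=x$, and put $P_f:=\varphi_{\tau+2\pi}$.

For a second objective $g$, let $\psi_t$ be its flow from time $t$ to time $\tau+2\pi$. Put $w(t,x):=\psi_t'(\varphi_t(x))$. Integrating the time derivative of $\psi_t(\varphi_t(x))$ gives the Alekseev–Gröbner formula

$$P_f-P_g=A(g-f),\qquad Ah(x):=\int_I w(t,x)\,h(\varphi_t(x))\sin t\,dt.\tag{3}$$

The weight $w$ has no zeros and is positive for real data. All terms are holomorphic in $(\epsilon,x)$. For real data, (3) also holds for smooth objectives.

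Let $X_s$ be the flow of $\dot z=f(z)$. At $\epsilon=0$ we have $\varphi_t=X_{\cos t-\cos\tau}$, and $w$ also depends on $t$ only through $\cos t$. Hence $P_f=\mathrm{id}$ and $A=0$ at $\epsilon=0$. By Cauchy's estimates,

$$P_f=\mathrm{id}+\epsilon V_f+\mathcal O(\epsilon^2)$$

uniformly on $D_2$, with $V_f$ uniformly bounded and continuous in $f$.

**Lemma II.1.** *Let $f\in\mathcal A$. The only zero of $V_f$ in $[-1,1]$ is $L_f$. For $0<\epsilon\le\epsilon_0$, the map $P_f$ has a unique fixed point $p_f\in[-1,1]$, and*

$$0<\frac{P_f(x)-p_f}{x-p_f}\le1-c\epsilon\qquad(x\in[-1,1],\ x\ne p_f).\tag{4}$$

*The periodic solution satisfies*

$$\varphi_t(p_f)=L_f+\epsilon\sin t+\mathcal O(\epsilon^2).\tag{5}$$

*Proof.* Write $L=L_f$. The variational equation gives

$$V_f(x)=\int_I\frac{\cos t\,dt}{X'_{\cos t-\cos\tau}(x)},\qquad X_s'(x)=\exp\int_0^sf'(X_\sigma(x))\,d\sigma .$$

For $x>L$, the function $1/X_s'(x)$ is strictly decreasing in $s$, so $V_f(x)<0$. Likewise $V_f(x)>0$ for $x<L$. Expanding at $L$ gives $V_f'(L)=-\pi f''(L)$.

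By compactness of $\mathcal A$, we have $V_f'\le-c$ on an interval of fixed length around $L$, and $|V_f|\ge c$ outside its middle half. For small $\epsilon$, the same holds for $(P_f-\mathrm{id})/\epsilon$. As $P_f$ is increasing, this proves (4) and $p_f=L+\mathcal O(\epsilon)$.

By (1), the periodic solution is $u=L+a+\epsilon\sin t+\mathcal O(\epsilon^2)$ with a constant $a=\mathcal O(\epsilon)$. Periodicity gives $0=\int_If(u)\sin t\,dt=\pi f''(L)a\epsilon+\mathcal O(\epsilon^3)$, which proves (5). ∎

## III. Theory

We first show that the period map determines an analytic objective. We then construct objectives that share finitely or infinitely many samples. Both arguments use the turning points of $t\mapsto\varphi_t(x)$, near which $A$ behaves like an Abel integral.

### A. Analytic objectives

Choose $R\ge4$ so that every $f\in\mathcal A$, with $L=L_f$ and $b:=f''(L)/2$, satisfies

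$$\left|\frac{f(z)}{(z-L)^2}-b\right|\le\frac b4\qquad(|z-L|\le2/R).\tag{6}$$

Define

$$G(z):=\left|\operatorname{Re}\frac1{z-L}\right|+\left|\operatorname{Im}\frac1{z-L}\right|,\qquad G(L):=\infty .$$

The set $\Omega:=\{G>R\}$ is a star-shaped neighbourhood of $L$ with closure in $D_1$. Its compact subset $\Omega_1:=\{G\ge R+1\}$ contains the disc $|z-L|\le2r$, where $r:=1/(2R+2)$.

The next lemma excludes the rapid oscillations of Subsection II-B. It is proved in Appendix B.

**Lemma III.1.** *Let $f_k\to f$ and $g_k\to g$ in $\mathcal A$, and let $0<\epsilon_k\to0$. Form $A_k$ from $(f_k,g_k,\epsilon_k)$, and form $\Omega,\Omega_1$ from $f$. Suppose that the $h_k$ are holomorphic on $D_4$ and*

$$\max_{\Omega_1}|h_k|\le1,\qquad\|A_kh_k\|_1\le\epsilon_k .$$

*Then $(h_k)$ is locally uniformly bounded on $\Omega$.*

**Proposition III.2.** *For $f,g\in\mathcal A$ and $0<\epsilon\le\epsilon_0$,*

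$$\max_{|z-L_f|\le r}|f(z)-g(z)|\le\frac C\epsilon\|P_f-P_g\|_1 .\tag{7}$$

*The same bound, with a larger $C$, holds for $|L_f-L_g|$. In particular, $P_f=P_g$ implies $f=g$.*

*Proof.* If (7) fails for every choice of $C$ and $\epsilon_0$, there are $f_k,g_k\in\mathcal A$ and $\epsilon_k\to0$ with

$$\|P_{f_k}-P_{g_k}\|_1<\frac{\epsilon_k}k\max_{|z-L_{f_k}|\le r}|f_k-g_k| .$$

Pass to a subsequence with $f_k\to f$ and $g_k\to g$. Dividing by $\epsilon_k$ shows that $V_f=V_g$. Lemma II.1 then gives $L_f=L_g=:L$.

Put $h_k:=(g_k-f_k)/\max_{\Omega_1}|g_k-f_k|$. By (3), $\|A_kh_k\|_1\le\epsilon_k/k$ for large $k$. Lemma III.1 and Montel's theorem give a subsequence converging locally uniformly on $\Omega$ to some $h$. Since $\Omega_1$ is compact in $\Omega$, we have $\max_{\Omega_1}|h|=1$.

The objectives have minimum value zero, so $h_k(L_{f_k})\ge0\ge h_k(L_{g_k})$. Thus $h(L)=0$, and

$$h(x)=a(x-L)^j+\dots\qquad\text{with }a\ne0,\ j\ge1.$$

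Let $A$ be formed from $f$ and $g$. For $x$ near $L$ and complex $\epsilon$ near $0$, all trajectories stay in a compact subset of $\Omega$. The integrals (3) for $(f_k,g_k,h_k)$ therefore converge to $Ah(x)$ uniformly in $\epsilon$. They vanish at $\epsilon=0$, so Cauchy's formula gives

$$\partial_\epsilon Ah(x)\big|_{\epsilon=0}=\lim_kA_kh_k(x)/\epsilon_k=0 .$$

On the other hand, at $\epsilon=0$ and $x=L$ we have $\varphi_t=L$, $\partial_x\varphi_t=w=1$ and $\partial_\epsilon\varphi_t=\sin t-\sin\tau$. Hence

$$\begin{aligned}\partial_\epsilon Ah(x)\big|_{\epsilon=0}&=\int_I\big[w\,h'(\varphi_t)\,\partial_\epsilon\varphi_t+h(\varphi_t)\,\partial_\epsilon w\big]\sin t\,dt\\&=\pi ja(x-L)^{j-1}+\mathcal O(|x-L|^j).\end{aligned}$$

This contradiction proves (7).

Finally, $\mu|L_f-L_g|\le|g'(L_f)|=|(g-f)'(L_f)|$, and Cauchy's estimate applies. ∎

**Corollary III.3.** *Let $0<\epsilon\le\epsilon_0$. If $f,g\in\mathcal A$ produce the same nonstationary record $u_0,\dots,u_N$ with $u_0\in[-1,1]$, then*

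$$|L_f-L_g|\le C(4/5)^N,\tag{8}$$

$$|p_f-p_g|\le C\,2^Ne^{-c\epsilon N(N-1)}.\tag{9}$$

*Proof.* The function $F:=(P_f-P_g)/\epsilon$ satisfies $\|F\|_2\le C$. It vanishes at $u_0,\dots,u_{N-1}$, which are distinct points of $[-1,1]$ by (4). Division by the Blaschke factors of $D_2$ gives

$$|F(z)|\le C\prod_{n<N}\left|\frac{2(z-u_n)}{4-u_nz}\right|.$$

On $D_1$ each factor is at most $4/5$, so Proposition III.2 gives (8).

At $z=p_f$, the $n$-th factor is at most $|u_n-p_f|\le2(1-c\epsilon)^n$. Applying (4) to $g$ gives $|F(p_f)|\ge c|p_f-p_g|$, and (9) follows. ∎

The resulting scheme chooses any $g\in\mathcal A$ consistent with the record and returns $L_g$. After $\lceil9\ln(1/\epsilon)\rceil$ periods, it reaches the accuracy $\mathcal O(\epsilon^2)$ of [5] on all of $\mathcal A$. Its error then continues to zero while $\epsilon$ stays fixed.

### B. A lower bound

In this subsection and the next, fix an interior $f$, an amplitude $0<\epsilon\le\epsilon_0$ and $u_0\in[-1,1]$. Constants may now depend on these data, but not on $N$.

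Write $L=L_f$, $p=p_f$ and $\theta:=P_f'(p)\in(0,1)$, and form $A$ with $g=f$. The substitution $u(t)\mapsto-u(t+\pi)$ preserves the form of (1) and replaces $f$ by $f(-\,\cdot)$. We may therefore assume $u_0\ge p$.

All functions below are real on the real axis. Let $\mathcal H_s$ be the space of such bounded holomorphic functions on $D_s$. The following interpolation lemma is proved in Appendix C.

**Lemma III.4.** *For every sufficiently large $N$, there is a linear map $\mathcal D$ from $\mathcal H_2$ to a finite-dimensional normed space with these properties:*

- *$\|\mathcal D\|\le C$.*
- *$\mathcal DF=0$ if and only if $F$ vanishes at $u_0,\dots,u_{N-1}$. If $u_0=p$, this means a zero of order at least $N$ at $p$.*
- *The following map on $\mathcal H_5$ has a linear right inverse of norm at most $C^N$:*

$$\Lambda h:=\big(h(L),\,h'(L),\,\mathcal DAh\big).\tag{10}$$

**Proposition III.5.** *For $f,\epsilon,u_0$ as above, there is $\gamma>0$ with the following property. For every $N\ge1$, some $g\in\mathcal A$ produces the same record $u_0,\dots,u_N$ as $f$ and satisfies*

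$$|L_g-L_f|\ge\gamma^N.$$

*Consequently, every extraction scheme errs by at least $\gamma^N/2$ on $f$ or on $g$.*

*Proof.* It suffices to treat large $N$, since decreasing $\gamma$ covers the remaining values. For small $\delta>0$ and small $h\in\mathcal H_5$, put

$$\Phi_\delta(h):=\big((f+h)(L+\delta),\ (f+h)'(L+\delta),\ \mathcal D(P_f-P_{f+h})\big).$$

The map $h\mapsto P_f-P_{f+h}$ is bounded and holomorphic on a fixed complex ball. By (3), its derivative at $0$ is $A$. Hence, uniformly in $N$,

$$\|\Phi_\delta(0)\|\le C\delta,\qquad\|D\Phi_\delta(h)-\Lambda\|\le C(\delta+\|h\|_5).$$

Let $S$ be the right inverse from Lemma III.4, and put $K:=\max(1,\|S\|)$. On the ball $\|y\|\le2C\delta$, the map $y\mapsto y-\Phi_\delta(Sy)$ has derivative of norm $\mathcal O(K^2\delta)$. For $\delta\le cK^{-2}$ it is therefore a contraction of this ball into itself. Its fixed point gives $h=Sy$ with

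$$\Phi_\delta(h)=0,\qquad\|h\|_5\le2CK\delta .$$

Since $f$ is interior, $g:=f+h$ lies in $\mathcal A$ when $c$ is small. It has the required record and $L_g=L+\delta$. Take $\delta=cK^{-2}$ and use $K\le C^N$. ∎

For fixed $\epsilon$, worst-case accuracy $\delta$ for the minimizer thus takes $\Theta(\log(1/\delta))$ periods. By (9), the limit of the samples needs only $\mathcal O(\sqrt{\log(1/\delta)})$.

### C. Smooth objectives

All $C^k$ norms are taken on $[-3,3]$. Put $\beta_*:=\max_I\varphi_t(p)$, which exceeds $L$ by (5). The next lemma, proved in Appendix D, corrects one Taylor coefficient of the period map at a time.

**Lemma III.6.** *Let $g\in C^\infty$ be sufficiently close to $f$ in $C^2$. Suppose that $P_g-P_f=\mathcal O(|x-p|^j)$ for some $j\ge3$. Then there is $h\in C^\infty$ with*

$$P_{g+h}-P_f=\mathcal O(|x-p|^{j+1}).$$

*It can be chosen arbitrarily small in $C^{j-1}$, and supported arbitrarily near the largest value of the $g$-trajectory from $p$.*

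**Proposition III.7.** *Let $f$ be interior, $0<\epsilon\le\epsilon_0$, $u_0\in[-1,1]\setminus\{p\}$ and $k\ge2$. Every $C^k$ neighbourhood of $f$ contains a strongly convex $g\in C^\infty$ with minimum value zero and $L_g\ne L_f$ that produces the same samples $u_n$ for all $n\ge0$.*

*Proof.* We first match the period maps to infinite order at $p$, and then correct the individual samples.

*Step 1: Infinite-order contact.* Let $J\ge k+3$ be a large integer, chosen below. Run the proof of Proposition III.5 with initial state $p$ and $N=J$. For all small $\delta>0$, it gives an objective with minimizer $L+\delta$ whose period map is $P_f+\mathcal O(|x-p|^J)$. This objective tends to $f$ as $\delta\to0$.

Apply Lemma III.6 successively for $j=J,J+1,\dots$. Choose the $j$-th correction of $C^{j-1}$ norm at most $2^{-j}\delta$, supported above $(L+\beta_*)/2$. The corrected objectives converge in every $C^i$ to a smooth $\tilde g$, and $P_{\tilde g}-P_f$ is flat at $p$. Moreover, $\tilde g\to f$ in $C^{J-1}$ as $\delta\to0$.

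Since $0<\theta<1$, both $u_n-p$ and $u_n-u_{n+1}$ are comparable to $\theta^n$. By Taylor's theorem, the residuals $e_n:=u_{n+1}-P_{\tilde g}(u_n)$ satisfy

$$|e_n|\le\eta\,\theta^{(J-1)n},\qquad e_n=\mathcal O(\theta^{in})\ \text{ for every } i,$$

where $\eta\to0$ as $\delta\to0$.

*Step 2: One correction for each sample.* Let $\tilde\varphi$ be the flow of $\tilde g$. Put $\tilde\beta_n:=\max_I\tilde\varphi_t(u_n)$ and $\tilde\beta_*:=\max_I\tilde\varphi_t(p)$. As $c\le\partial_x\tilde\varphi_t\le C$, both $\tilde\beta_n-\tilde\beta_*$ and $\tilde\beta_n-\tilde\beta_{n+1}$ are comparable to $\theta^n$.

By Lemma A.2, for all $n$ beyond a fixed index, trajectory $n$ exceeds $\tilde\beta_*$ only near one interior time. There, its second derivative is comparable to $-1$ and $\sin t\ge c$. In particular, every trajectory $n$ spends time at most $C\theta^{n/2}$ above $\tilde\beta_*$.

We choose smooth functions $\chi_n$, supported above $\tilde\beta_{n+1}$, such that

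$$|\chi_n|\le1,\qquad\|\chi_n\|_{C^i}\le C_i\theta^{-in},\qquad\int_Iw\,\chi_n(\tilde\varphi_t(u_n))\sin t\,dt\ge c\,\theta^{n/2}\tag{11}$$

for all weights $w$ close to the weight of the pair $(f,f)$.

For large $n$, take a nonnegative bump of width $c\theta^n$ centred at $\tilde\beta_n$. For each of the finitely many other indices, take the exponential in (14) with a fixed large $\xi$. Cut it off between $\beta_{n+1}$ and $\beta_n$, which changes its integral by $\mathcal O(e^{-c\xi})$, and normalize its sign and size. Then (11) holds for small $\delta$ by continuity.

The constants in this step do not depend on $J$, provided $\delta$ is small in terms of $J$.

*Step 3: Solving all equations.* Let $K\ge2$ be large, and choose $J$ with $K\theta^{J-2}\le1/2$. Define

$$B_n:=\sum_{j\ge n}K^{j-n+1}\theta^{-j/2}|e_j| .$$

Then $B_n\le2K\eta\,\theta^{(J-2)n}$ and $B_n=\mathcal O(\theta^{in})$ for every $i$. If $|a_n|\le B_n$ for all $n$, the function $h:=\sum a_n\chi_n$ is therefore smooth, and $\|h\|_{C^k}\le C_kK\eta$.

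Trajectory $n$ misses the support of $\chi_j$ for $j<n$. Applying (3) to $\tilde g$ and $\tilde g+h$ gives

$$u_{n+1}-P_{\tilde g+h}(u_n)=e_n+\sum_{j\ge n}a_j\int_Iw\,\chi_j(\tilde\varphi_t(u_n))\sin t\,dt.\tag{12}$$

We have $|e_n|\le\theta^{n/2}B_n/K$ and $\sum_{j>n}B_j\le B_n/(K-1)$. All terms on the right of (12) other than $j=n$ thus total at most $C\theta^{n/2}B_n/K$ in modulus. For large $K$, (11) shows that (12) is nonnegative when $a_n=B_n$ and nonpositive when $a_n=-B_n$.

The Poincaré–Miranda theorem [12] states that a continuous map on a finite-dimensional box has a zero if each component has these signs on the corresponding pair of faces. Setting $a_j=0$ for $j>N$, we can therefore make (12) vanish for all $n\le N$. As $N\to\infty$, a diagonal subsequence of the coefficients converges. The functions $h$ then converge in $C^k$, and the limit makes (12) vanish for every $n$.

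For small $\delta$, the function $g:=\tilde g+h$ is as close to $f$ in $C^k$ as required, and hence strongly convex. All smooth corrections vanish near $L+\delta$, so $g(L+\delta)=g'(L+\delta)=0$. ∎

### D. Including noise

Replace $f(u)$ in (1) by $f(u)+\nu(t)$, where $\nu$ is measurable and $|\nu|\le N_0$. Constants again depend only on $\mu$ and $\tau$.

**Corollary III.8.** *Let $0<\epsilon\le\epsilon_0$ and $N_0\le\epsilon$. Suppose that $f,g\in\mathcal A$, possibly with different noises, produce the same record $u_0,\dots,u_N\in[-1,1]$. Put $\Delta:=|u_N-u_0|$. For every integer $1\le\ell\le c\Delta/\epsilon$,*

$$|L_f-L_g|\le C(4/5)^\ell+(C/\Delta)^\ell\,N_0/\epsilon .$$

*Proof.* Consecutive samples differ by at most $C\epsilon\le\Delta/(2\ell)$. For $j=0,\dots,\ell-1$, select the first sample that has advanced at least $j\Delta/\ell$ from $u_0$ towards $u_N$. These samples have indices below $N$, and their consecutive gaps are at least $\Delta/(2\ell)$.

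By Gronwall's inequality, $F:=(P_f-P_g)/\epsilon$ is $\mathcal O(N_0/\epsilon)$ at these points. Its Lagrange interpolant $q$ therefore satisfies

$$\|q\|_2\le\frac{CN_0}\epsilon\sum_{j<\ell}\frac{(6\ell/\Delta)^{\ell-1}}{j!\,(\ell-1-j)!}\le(C/\Delta)^\ell\frac{N_0}\epsilon .$$

Apply the Blaschke estimate from Corollary III.3 to $F-q$, and then use Proposition III.2. ∎

## IV. Summary and outlook

For the idealized loop of [5] and objectives in $\mathcal A$, post-processing a nonstationary, noise-free record can drive the error to zero at a fixed small dither amplitude. The optimal convergence is geometric in the number of periods. If analyticity is weakened to $C^\infty$ smoothness, the minimizer is no longer determined by the record.

Our scheme is a fit over $\mathcal A$. We give neither a closed formula nor a bound on its computational cost, and its high accuracy requires correspondingly small noise. The best geometric ratio and its dependence on $\epsilon$ remain open. We have not treated the phases with $\sin\tau=0$, a dynamic high-pass filter, drift, or several inputs. The negative results concern one sample per period and do not apply to schemes that also record the signal within a period.

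## Appendix

### A. Turning-point lemmata

**Lemma A.1.** *Fix base values of $(f,g,\epsilon,x)$ with $|x|<1$ and $|\epsilon|<1/32$. Suppose that $t\mapsto\varphi_t(x)$ has a critical point $t_*$ in the interior of $I$, with value $\beta_*$ and second derivative $2d\ne0$. For small $\sigma_0>0$, let $U$ be any neighbourhood of*

$$Z:=\{\varphi_t(x):t\in I,\ |t-t_*|\ge\sigma_0\}\cup\{z:|z-\beta_*-d\sigma_0^2|\le C\sigma_0^3\},$$

*where $C$ depends on the base values but not on $\sigma_0$. For all parameters near the base values and all $h$ holomorphic on $D_4$,*

$$Ah(x)=\int_0^{\sigma_0}h(\beta+d\sigma^2)\,m(\sigma)\,d\sigma+Eh,\qquad|Eh|\le C\sup_U|h|.\tag{13}$$

*The following also hold.*

1. *The quantities $\beta$, $m$ and $Eh$ are holomorphic in $(\epsilon,x)$. The function $m$ is bounded and holomorphic for $|\sigma|<2\sigma_0$. Both $\beta$ and $m$ are continuous in $(f,g)$.*
2. *If $t_1$ is the critical time near $t_*$, then $\beta=\varphi_{t_1}(x)$ and $\partial_x\beta\ne0$. Moreover, $m(0)=m_1\sin t_1$, with $m_1$ continuous and nonzero.*
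3. *If the base value of $\epsilon$ is zero and $t_*\in\pi\mathbb Z$, then $m=0$ and $E=0$ whenever $\epsilon=0$.*

*Proof.* The nondegenerate critical point persists as a complex time $t_1$. Write $\varphi_t(x)-\beta=d(t-t_1)^2Q(t)$, with $Q$ near $1$. Then $\sigma=(t-t_1)\sqrt{Q(t)}$ is a holomorphic coordinate, with inverse $t=T(\sigma)$.

In (3), replace the segment $[t_*-\sigma_0,t_*+\sigma_0]$ by the arc $T([-\sigma_0,\sigma_0])$ and two straight connecting segments. The arc gives the integral in (13), with

$$m(\sigma)=n(\sigma)+n(-\sigma),\qquad n(\sigma):=w(T(\sigma),x)\,T'(\sigma)\sin T(\sigma).$$

At the base values, $T(\sigma)=t_*+\sigma+\mathcal O(\sigma^2)$, so the rest of the path is mapped into $Z$. For nearby parameters it is mapped into $U$. This proves (13) and item 1. Item 2 follows from the formula for $m$ and from $\partial_x\beta=\varphi_{t_1}'(x)$.

In the situation of item 3, $\varphi_t$ and $w$ are even about $t_*$, while $\sin t$ is odd. Thus $T-t_*$ and $n$ are odd, and $m=0$. Since $A=0$ at $\epsilon=0$, also $E=0$. ∎

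**Lemma A.2.** *In the setting of Subsection III-B, the periodic solution attains its maximum $\beta_*$ at exactly one $t_*\in I$. This time is interior, the maximum is nondegenerate, and $\sin t_*>0$.*

*If $u_0>p$, the numbers $\beta_n:=\max_I\varphi_t(u_n)$ decrease strictly and geometrically to $\beta_*$. For each fixed $n$ and all large $\xi$,*

$$\big|A\big[e^{\xi(\cdot-\beta_n)}\big](u_n)\big|\ge c_n/\xi,\qquad c_n>0.\tag{14}$$

*Proof.* At a critical point of a real solution, $\epsilon\cos t=f(u)\sin t$. Hence $\sin t\ne0$ and

$$\ddot u=-\epsilon^{-1}\big(\epsilon^2+f(u)^2\big)\sin t .$$

Every critical point is thus nondegenerate, and it is a maximum exactly when $\sin t>0$. An interval on which $\sin t>0$ contains at most one critical point, since two maxima would enclose a minimum.

The periodic solution has $\dot u(\tau)\ne0$ for small $\epsilon$. If $\cos\tau\ne0$, this follows from (1) and (5). If $\cos\tau=0$, it follows from $p\ne L$, which gives $f(p)>0$. This proves the first assertion.

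The statement on $\beta_n$ follows from (4) and $c\le\partial_x\varphi_t\le C$.

For (14) we use Laplace's method. Each critical time at which $\beta_n$ is attained contributes a positive multiple of $\xi^{-1/2}$ to leading order. Since $u_{n+1}<u_n$, the only possible noncritical maximizer is $\tau$. Its leading contribution is a nonzero multiple of $\xi^{-1}$, because $\sin\tau\ne0$. These contributions cannot cancel. ∎

### B. Proof of Lemma III.1

Constants in this proof may depend on the limiting data, but not on $k$.

*Step 1: Choosing a scale.* Put $\rho:=\min(G-R,2)$ on $\overline\Omega$. If the assertion fails, then $\max\rho^K|h_k|$ is unbounded in $k$ for every fixed $K$. After choosing and relabelling a subsequence, we have

$$\max_{\overline\Omega}\rho^k|h_k|>k2^k .$$

Let the maximum be attained at $z_k$. Put $\rho_k:=\rho(z_k)$ and $\lambda_k:=\rho_k/k$. The bound on $\Omega_1$ forces $0<\rho_k<1$, and so $|h_k(z_k)|\ge1/\lambda_k$.

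Along a further subsequence, $z_k\to z_\infty$ with $R\le G(z_\infty)\le R+1$. We may also fix a sign $\iota=\pm1$ such that $\iota\operatorname{Re}(z_k-L)^{-1}\le0$ for all $k$.

*Step 2: A direction in which $G$ increases.* Along $X_{\iota s}(z_\infty)$, the coordinate $v=(z-L)^{-1}$ satisfies $|dv/ds+\iota b|\le b/4$ by (6). Hence $|\operatorname{Re}v|$ grows at rate at least $3b/4$, while $|\operatorname{Im}v|$ changes at rate at most $b/4$. The orbit therefore stays in $\overline\Omega$, and

$$G(X_{\iota s}(z_\infty))\ge G(z_\infty)+bs/2\qquad(s\ge0).\tag{15}$$

Put $d:=\iota f(z_\infty)/2\ne0$. The same calculation on a short straight ray gives $s_0>0$ such that, for large $k$ and also for $k=\infty$,

$$\rho(z_k+ds)\ge\rho(z_k)+cs\qquad(0\le s\le s_0).\tag{16}$$

*Step 3: Rescaling.* Define

$$H_k(\zeta):=\frac{h_k(z_k+d\lambda_k\zeta)}{h_k(z_k)} .$$

The function $G$ is Lipschitz near $z_\infty$. Maximality of $z_k$ therefore gives $|H_k(\zeta)|\le(1-C|\zeta|/k)^{-k}$ on each bounded set, for large $k$. A subsequence converges locally uniformly to an entire function $H$ with $H(0)=1$.

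By (16) and maximality,

$$|H_k(\zeta)|\le(1+c\zeta/k)^{-k}\le(1+c\zeta)^{-1}\qquad(0\le\zeta\le s_0/\lambda_k).\tag{17}$$

In particular, $|H(\zeta)|\le e^{-c\zeta}$ for $\zeta\ge0$.

*Step 4: Making $z_\infty$ a turning point.* Since $\sin\tau\ne0$, there is an interior $t_*\in I$ with $\cos t_*=-\iota$. Put $x_\infty:=X_{\iota(1-\cos(\tau-t_*))}(z_\infty)$, which lies in $D_1$ by (15). At $\epsilon=0$,

$$\varphi_t(x_\infty)=X_{\iota(1-\cos(t-t_*))}(z_\infty).$$

This trajectory turns at time $t_*$, with value $z_\infty$ and second derivative $2d$. Apply Lemma A.1 at the base values $(f,g,0,x_\infty)$, with $\sigma_0$ small and $\sigma_0^2\le s_0/2$.

By (15) and (16), we can choose $U$ so that $\rho\ge\rho_k+c$ on $U$ for large $k$. Maximality then gives

$$\sup_U|h_k|\le(1+c/\rho_k)^{-k}|h_k(z_k)|\le C\lambda_k|h_k(z_k)| .$$

Item 3 of Lemma A.1 and Schwarz's lemma in $\epsilon$ show that, for the parameters $(f_k,g_k,\epsilon_k,x)$ with $x$ near $x_\infty$,

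$$|m|\le C\epsilon_k,\qquad|Eh_k|\le C\epsilon_k\lambda_k|h_k(z_k)| .$$

The critical time satisfies $\epsilon_k\cos t_1=f_k(\beta)\sin t_1$. Thus $m(0)/\epsilon_k=m_1\cos t_1/f_k(\beta)$ has a nonzero limit as $k\to\infty$ and $x\to x_\infty$. By Cauchy's estimate, the functions $m/\epsilon_k$ are uniformly Lipschitz on $[0,\sigma_0]$.

*Step 5: The limiting Abel equation.* Fix $\zeta\ge0$. Since $\partial_x\beta\ne0$, Rouché's theorem gives points $x_k\to x_\infty$ at which $\beta=z_k+d\lambda_k\zeta$.

Evaluate (13) at $x_k$, substitute $\sigma=\sqrt{\lambda_k}\,y$, and divide by $\epsilon_k\sqrt{\lambda_k}\,h_k(z_k)$. As $|A_kh_k(x_k)|\le\epsilon_k\le\epsilon_k\lambda_k|h_k(z_k)|$, we obtain

$$\int_0^{\sigma_0/\sqrt{\lambda_k}}H_k(\zeta+y^2)\,\frac{m(\sqrt{\lambda_k}\,y)}{\epsilon_k}\,dy=\mathcal O\big(\sqrt{\lambda_k}\big).$$

By (17), dominated convergence applies. Hence $\int_0^\infty H(\zeta+y^2)\,dy=0$ for every $\zeta\ge0$. A second integration, as in Abel's inversion, gives

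$$0=\int_0^\infty\!\!\int_0^\infty H(\zeta+y_1^2+y_2^2)\,dy_1\,dy_2=\frac\pi4\int_\zeta^\infty H(s)\,ds .$$

So $H$ vanishes on $[0,\infty)$, which contradicts $H(0)=1$. ∎

### C. Proof of Lemma III.4

*Step 1: The data map.* Apply Lemma A.1 at the maximum of the periodic solution. Here $d<0$, and $\beta$ and $m$ are real for real data. Use $z:=\beta(x)-\beta_*$ as a coordinate near $p$. Put $z_n:=\beta_n-\beta_*$, with $z_n=0$ if $u_0=p$.

Choose $\kappa>0$, different from all $z_n$, so small that:

- the coordinate is valid on a neighbourhood of $|z|\le\kappa$, with $m(0,z)\ne0$ there;
- for these $z$, the term $E$ involves only points of real part at most $\beta_*-2\kappa$;
- $L\le\beta_*-2\kappa$;
- every sample with $z_n<\kappa$ has coordinate $z_n$.

Let $n_0$ be the first index with $z_n<\kappa$, and let $N>n_0$. For functions of $z$, let $\|\cdot\|$ be the $L^2$ norm on $|z|=\kappa$. Let $\Pi F$ be the polynomial of degree below $N-n_0$ that interpolates $F$ at $z_{n_0},\dots,z_{N-1}$, with multiplicity.

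The projections $\Pi$ are bounded uniformly in $N$. To see this, put $Q(z):=\prod_{n_0\le n<N}(z-z_n)$. Since $\sum z_n<\infty$, the ratio $|Q|/\kappa^{N-n_0}$ lies between two positive constants on the circle. The function $(F-\Pi F)/Q$ has only nonnegative Fourier modes, and $\Pi F/Q$ has only negative ones. Hence $\|\Pi F/Q\|\le\|F/Q\|$.

The map $\mathcal DF:=(\Pi F,(F(u_n))_{n<n_0})$ therefore has the first two required properties.

*Step 2: The samples near $p$.* Put $\xi:=MN$, with $M$ large. For a polynomial $q$ of degree below $N-n_0$, define

$$h_q(u):=e^{\xi(u-\beta_*)}q(u-\beta_*),\qquad W(z):=2\sqrt{\frac{\xi|d|}\pi}\,\frac{e^{-\xi z}}{m(0,z)} .$$

Parseval's identity gives $\|q'\|\le(N/\kappa)\|q\|$. By Taylor's formula,

$$\|q(\cdot+s)-q\|\le\big(e^{N|s|/\kappa}-1\big)\|q\|.$$

Also $|q|+|q'|\le C^N\|q\|$ on $D_9$. Equation (13) becomes

$$e^{-\xi z}Ah_q=\int_0^{\sigma_0}e^{-\xi|d|\sigma^2}q(z+d\sigma^2)\,m(\sigma,z)\,d\sigma+\mathcal O\big(C^Ne^{-\kappa\xi}\|q\|\big).$$

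First replace $q(z+d\sigma^2)$ by $q(z)$, and then replace $m(\sigma,z)$ by $m(0,z)$. Evaluating the Gaussian integrals gives

$$\|WAh_q-q\|\le C\Big[\big(1-\tfrac1{M\kappa}\big)^{-1/2}-1+\xi^{-1/2}+C^N\sqrt\xi\,e^{-\kappa\xi}\Big]\|q\| .$$

The bracket tends to zero as $M\to\infty$, uniformly in $N$. For large $M$, the map $q\mapsto\Pi(WAh_q)$ is thus within $1/2$ of the identity.

Given $F$, solve $\Pi(WAh_q)=\Pi(WF)$ and put $SF:=h_q$. Since $W$ has no zeros, $\Pi ASF=\Pi F$. Moreover, $\|q\|\le C\sqrt\xi\,e^{\kappa\xi}\|F\|$. It follows that

$$\|SF\|_5\le C_M^N\|F\|,\qquad|SF(L)|+|(SF)'(L)|\le C^N\xi^{3/2}e^{-\kappa\xi}\|F\| .\tag{18}$$

*Step 3: The conditions at $L$.* For an affine function $a$, the function $h:=a+S(F-Aa)$ satisfies $\Pi Ah=\Pi F$. The last coefficient in (18) is arbitrarily small for large $M$, uniformly in $N$. So the dependence of $(h(L),h'(L))$ on $(a(L),a'(L))$ has linear part within $1/2$ of the identity.

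Fix such an $M$. Solving for $a$ gives a right inverse of norm at most $C^N$ for

$$\Lambda_{n_0}h:=\big(h(L),h'(L),\Pi Ah\big).$$

*Step 4: The remaining samples.* For $n=n_0-1,\dots,0$, put $\Lambda_nh:=(\Lambda_{n+1}h,Ah(u_n))$. Suppose that $\Lambda_{n+1}$ has a right inverse $S_{n+1}$ of norm at most $C^N$.

Let $e(u):=e^{\xi(u-\beta_n)}$, now with $\xi=M'N$. Since $\beta_n>\max(\beta_{n+1},\beta_*+\kappa)$, Equations (3) and (13) give $\|\Lambda_{n+1}e\|\le Ce^{-c\xi}$. The function

$$\tilde e:=e-S_{n+1}\Lambda_{n+1}e$$

lies in the kernel of $\Lambda_{n+1}$. For a large fixed $M'$, (14) gives $|A\tilde e(u_n)|\ge c_n/(2\xi)$. The norm $\|\tilde e\|_5$ is at most exponential in $N$. Hence

$$S_n(y,a):=S_{n+1}y+\frac{a-AS_{n+1}y(u_n)}{A\tilde e(u_n)}\,\tilde e$$

is a right inverse of $\Lambda_n$ with norm at most $C^N$, for a larger $C$. There are $n_0$ steps, independently of $N$, and $\Lambda_0$ is the map (10). ∎

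### D. Proof of Lemma III.6

By Lemma A.2 and continuity, the $g$-trajectory from $p$ has a unique maximum $\beta$ on $I$. It is attained at an interior time $t_1$ with $\sin t_1>0$ and second derivative $2d<0$. Let $\alpha>0$ be the derivative at $p$ of the $g$-flow from $\tau$ to $t_1$.

For $H\in C_c^\infty(-1,0)$ and small $s>0$, put

$$h(u):=s^{2j-1}H\big((u-\beta)/s^2\big).$$

Its support shrinks to $\beta$, and $\|h\|_{C^{j-1}}=\mathcal O(s)$.

Use the variables $x=p+s^2y$, $t=t_1+s\sigma$ and $u=\beta+s^2U$. There is a fixed $\sigma_1$ such that the $g$-trajectories with $|y|\le2$ satisfy $U<-1$ whenever $|\sigma|\ge\sigma_1$. Within the window $|\sigma|\le\sigma_1$, the loop for $g+h$ reads

$$\frac{dU}{d\sigma}=\frac{\epsilon\cos t-g(\beta+s^2U)\sin t}s-s^{2j-2}H(U)\sin t .$$

The first term extends smoothly to $s=0$, with value $2d\sigma$. The entry value at $\sigma=-\sigma_1$ is smooth in $(s,y)$, with limit $\alpha y+d\sigma_1^2$.

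Regard $s^{2j-2}$ as an independent parameter. By smooth dependence on parameters, the change in the exit value caused by $H$, divided by $s^{2j-2}$, converges with all $y$-derivatives to

$$-\sin t_1\int_{\mathbb R}H(\alpha y+d\sigma^2)\,d\sigma .$$

For $|y|\le1$, the perturbed solution leaves the window on a $g$-trajectory with parameter $y+o(1)$. It therefore does not meet the support of $h$ again during $I$. Composing with the remaining $g$-flow gives

$$s^{-2j}(P_{g+h}-P_f)(p+s^2y)\longrightarrow ay^j-c_0\int_{\mathbb R}H(\alpha y+d\sigma^2)\,d\sigma\tag{19}$$

in $C^j([-1,1])$. Here $c_0>0$, and $a$ is the $j$-th Taylor coefficient of $P_g-P_f$ at $p$. The convergence is uniform for $H$ in bounded subsets of a finite-dimensional space.

The functionals $H\mapsto\int H^{(i)}(d\sigma^2)\,d\sigma$, for $0\le i\le j$, are linearly independent. Indeed, integration by parts represents them on $(-1,0)$ by nonzero multiples of $|U|^{-i-1/2}$. Choose a $(j+1)$-dimensional space of functions $H$ on which they are coordinates.

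On this space, the derivatives of orders $0,\dots,j$ at $y=0$ of the right side of (19) form an invertible affine function of $H$. By uniform convergence and Brouwer's fixed point theorem, the corresponding derivatives of the left side all vanish for some $H$ in a fixed ball, once $s$ is small. For this $H$, we have $P_{g+h}-P_f=\mathcal O(|x-p|^{j+1})$. ∎
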